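# Privacy Profiles for Private Selection with Shared Minibatches

Claude

*Autonomous unpublished manuscript*

## Abstract

Privacy bounds for hyperparameter tuning assume independent candidate runs. A DP-SGD sweep that feeds one secret sequence of minibatches to every candidate violates this assumption, in the very randomness that amplification by subsampling needs. We determine when the amplification survives.

Let the runs share Poisson or balls-and-bins batches of rate $q$ and draw independent noise. Let their number be truncated negative binomial, with shape $\eta\ge0$ and mean $m$. We show that every profile-based guarantee for independent runs then holds up to an explicit loss, provided that this loss is at most one. For fixed $\eta$ and noise multiplier $\sigma$, the loss in $\epsilon$ is $q^{1-o(1)}$ when the other parameters are polynomial in $1/q$.

For Poisson sampling, boundedly many epochs and $\delta=q^d$ with $d>1$, there is a sharp threshold at
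$$\log m=\frac{\sigma^2\log^2(1/q)}{2(\eta+2)^2}.$$
As $q\to0$, the worst-case $\epsilon$ tends to zero below this threshold and to infinity above it. No useful rule that selects by score has a larger threshold than $\eta=0$ gives. With a fixed, binomial or Poisson number of runs, amplification is already lost at $m=O(\log(1/q))$.

## 1 Introduction

A private learning algorithm is rarely run only once. It is run with many hyperparameter settings, and the best model is kept. Two tools keep the privacy cost of this process small. Amplification by subsampling makes each run of DP-SGD (Abadi et al., 2016) cheap, and private selection makes the best of many runs not much more expensive than one.

Liu and Talwar (2019) showed that the best of a random number of $\epsilon$-DP runs is $O(\epsilon)$-DP. Papernot and Steinke (2022) gave Rényi DP bounds, Koskela, Redberg and Wang (2024) gave bounds in terms of privacy profiles, and Xiang et al. (2026) used $f$-DP. Cohen et al. (2023) and Ghazi et al. (2025) correlate the decisions to drop candidates. In all these works, the candidates themselves use independent randomness.

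The two tools can therefore be combined only if every candidate draws its own minibatches. There are good reasons not to do so. On large datasets, Poisson batches can be generated in a separate distributed job (Chua et al., 2024), which one would like to run once. In federated learning, one would like a sampled device to serve all candidates in one visit. A sweep may also simply fix the secret seed of its data loader.

The standard arguments give little in this situation. Conditioning on the batches restores independence but discards the amplification. Treating $m$ runs as one subsampled mechanism divides the noise multiplier by $\sqrt m$, and the $\chi^2$-divergence of a step grows from $q^2(e^{1/\sigma^2}-1)$ to $q^2(e^{m/\sigma^2}-1)$.

The closest earlier work is by Koskela and Kulkarni (2023), who run the whole tuning algorithm on one random subset. There the shared secret is one bit per record, and the usual amplification theorem applies. Here it is the record's entire participation pattern. Huang and Xie (2026) study a different interaction, in which accepting or rejecting individual updates biases the sampling rate. We know of no analysis that keeps the per-step amplification when batches are shared.

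We give such an analysis for runs with independent noise. The outcome depends on the distribution of the number of runs $K$.

- If $K$ is fixed, binomial or Poisson, then $O(\log(1/q))$ runs can destroy the amplification at $\delta=q^d$, $d>1$ (Section 3).
- If $K$ is truncated negative binomial, we prove a privacy profile bound for arbitrary shared randomness (Section 4).
- For Poisson and balls-and-bins batches and $\eta\ge0$, this bound transfers the guarantees for independent runs. The loss, which must be at most one, is about the cost of applying selection to *one* unamplified step and then subsampling it (Section 5).
- For Poisson-sampled DP-SGD with fixed noise and boundedly many epochs, the resulting limit on $\log m$ is exact to leading order (Section 6).

Our guarantees are worst-case DP guarantees, valid for every loss and score. The proofs are in the appendix.

## 2 Preliminaries

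Datasets are neighbors if they differ by adding or removing one record. For finite measures, the hockey-stick divergence is
$$H_{e^\epsilon}(P\|P')=\sup_E\,[P(E)-e^\epsilon P'(E)].$$
The *privacy profile* of a pair is the larger of the two directed divergences, as a function of $\epsilon$. The pair is *$(\epsilon,\delta)$-close* if its profile at $\epsilon$ is at most $\delta$. A mechanism is $(\epsilon,\delta)$-DP if its output laws on neighbors are $(\epsilon,\delta)$-close. We write $\bar\Phi$ for the standard normal tail.

**Runs.** A run draws its hyperparameters and then accesses the data in $T$ adaptive steps. The participation pattern of a record is a vector $B\in\{0,1\}^T$, and patterns are independent across records. We consider two samplers, both with $q\le1/2$.

- In *Poisson sampling*, the $B_t$ are independent Bernoulli$(q)$.
- In *balls-and-bins sampling* (Chua et al., 2025; Feldman and Shenfeld, 2025), $T=1/q$ and one uniformly chosen coordinate of $B$ equals one.

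Each step, before subsampling, has a dominating pair $(P_1,P_0)$ (Zhu et al., 2022). This means that, given the past and the rest of the batch, one Markov kernel maps $P_1$ and $P_0$ to the laws of the step with and without the record. Reusing a balls-and-bins assignment for several epochs is covered by replacing $P_b$ with its tensor power.

For DP-SGD, $P_b=\mathcal N(b,\sigma^2)$. If the record's normalized clipped gradient is $g$, the kernel maps $y$ to the sum of the other gradients plus $gy+\mathcal N(0,\sigma^2(I-gg^\top))$.

**Tuning.** The tuning algorithm draws the batches *once* and performs $K$ otherwise independent runs on them. It releases the run with the highest score. The score is any function of a run's output, and ties are broken by independent uniform variables. The batches, $K$ and the other runs stay secret.

Fix neighbors $X=X'\cup\{x\}$, and condition on the patterns of all records of $X'$. By joint convexity, it suffices to prove bounds under this conditioning. Given the pattern $B$ of $x$, the runs are i.i.d., and each is the image of
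$$Q_B=P_{B_1}\otimes\cdots\otimes P_{B_T}$$
under a kernel that does not depend on $B$. The dataset $X'$ corresponds to $B=\mathbf 0$. Let $Q=\mathbb E\,Q_B$. The profile $\delta_Q$ of $(Q,Q_{\mathbf 0})$ is what a numerical accountant reports for one run.

**Number of runs.** Let $\varphi$ be the probability generating function of $K$, and let $m=\mathbb EK$. The truncated negative binomial distribution $\mathcal D_{\eta,\gamma}$, with $\eta>-1$ and $\gamma\in(0,1)$, has $K\ge1$ and
$$\omega(x):=\varphi'(1-x)=m\Big(\frac{\gamma}{\gamma+(1-\gamma)x}\Big)^{r},\qquad r=\eta+1. \tag{2.1}$$
It is geometric for $\eta=1$ and logarithmic for $\eta=0$. Its mean satisfies $m\gamma=\eta(1-\gamma)/(1-\gamma^\eta)$, read as a limit at $\eta=0$. For $\eta\ge0$ this gives
$$\frac{1-\gamma}{\log(1/\gamma)}\le m\gamma\le\max(1,\eta). \tag{2.2}$$

Call $(\epsilon,\delta)$, with $\epsilon\ge0$, a *guarantee for independent runs* if the best of $K$ i.i.d. runs gives $(\epsilon,\delta)$-close outputs for every score and every pair of run distributions with profile at most $\delta_Q$. Our baseline is the following result.

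**Theorem 2.1** (Koskela, Redberg and Wang, 2024, Thm. 5.2 and Cor. 5.8). *For $\hat\epsilon,\epsilon_1\ge0$, the pair $(\hat\epsilon+\Lambda,\ m\,\delta_Q(\hat\epsilon))$ is a guarantee for independent runs, where*
$$\Lambda=\begin{cases} r\log\big(e^{\epsilon_1}+\frac{1-\gamma}{\gamma}\delta_Q(\epsilon_1)\big), & K\sim\mathcal D_{\eta,\gamma},\\[2pt] m(e^{\epsilon_1}-1)+m\,\delta_Q(\epsilon_1), & K\sim\mathrm{Poisson}(m).\end{cases}$$

## 3 Fixed, Binomial and Poisson Numbers of Runs

We first show that independence cannot simply be dropped. With probability $q$, a record is in the first batch of *all* runs. A score that depends on that step then repeats an unamplified test $K$ times.

**Theorem 3.1.** *Fix $\sigma>0$ and $d>1$. There are $C,q_0>0$ with the following property. Let $q\le q_0$, and let $K$ be constant, binomial or Poisson with mean $m\ge C\log(1/q)$. Then, for some loss and score, tuning DP-SGD with shared batches is not $(\log(1/q),q^d)$-DP.*

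For comparison, take Poisson sampling with $T=O(1/q)$, so that $\delta_Q(0)=O(\sqrt q)$. The term $\Lambda$ in the Poisson case of Theorem 2.1 can then be made to vanish for every $m=o(q^{-1/2})$. The gap is also visible at ordinary parameter values.

**Example 3.2.** Take Poisson sampling with $\sigma=1$, $q=10^{-3}$ and $T=1000$. Let $K\sim\mathrm{Poisson}(100)$ and $\delta=10^{-6}$. With independent batches, Theorem 2.1 gives $\epsilon<4$. With shared batches, there is an instance with $\epsilon>15$.

## 4 General Bound for Selection with Shared Randomness

In this section $B$ is any random variable, and the runs are i.i.d. with law $Q_B$ given $B$.

The losing runs affect the winner only by reweighting $B$: they favor values under which the winner is hard to beat. We therefore need a privacy profile that tolerates reweighting. For a bounded positive function $c$, write
$$Q^c=\mathbb E[c(B)\,Q_B],\qquad \|c\|_p=(\mathbb E\,c(B)^p)^{1/p}.$$

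**Definition 4.1.** Let $p>1$, $s=rp$ and $\theta=s/(s+1)$. The *tilted privacy profile* of $(Q_B)$ relative to a distribution $Q'$ is
$$\delta_p(\epsilon)=\max\Big\{\sup_{\|c\|_p=1}H_{e^\epsilon}(Q^c\|Q'),\ \sup_{\|c\|_\theta=1}H_{e^\epsilon}(Q'\|Q^c)\Big\}.$$

If $B$ is constant, this is the usual profile. Applying a common Markov kernel to $Q'$ and to all $Q_B$ cannot increase it.

**Theorem 4.2.** *Let $K\sim\mathcal D_{\eta,\gamma}$. Let $A$ be the law of the best of $K$ runs that share $B$, and let $A'$ be the law of the best of $K$ i.i.d. runs from $Q'$. For $p>1$, $\epsilon_1\ge0$ and $\rho>0$, put*
$$\Lambda=r\log\big(e^{\epsilon_1}+\delta_p(\epsilon_1)/\gamma\big).$$
*Then, for every $\epsilon$,*
$$\max\{H_{e^\epsilon}(A\|A'),\,H_{e^\epsilon}(A'\|A)\}\le m\Big(1+\frac{1+\Lambda}{\rho}\Big)\,\delta_p(\epsilon-\Lambda-\rho).$$

We use this theorem in two ways. With $Q'=Q_{\mathbf 0}$, it is directly a privacy bound. With $Q'=Q$, it compares shared and independent participation on the *same* dataset.

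## 5 Sampler Specific Bounds for Private Selection

### 5.1 An Accountant for Poisson Sampling

Definition 4.1 optimizes over functions on $\{0,1\}^T$. For Poisson sampling, a scalar recursion bounds the optimum.

Assume that $W=dP_1/dP_0$ exists. For $k\in\{p,\theta\}$, let
$$S_k=\{a\in[0,\infty)^2:(1-q)a_0^k+qa_1^k=1\}.$$
Starting from $F^p_0(x)=(x-1)_+$ and $F^\theta_0(x)=(1-x)_+$, define
$$F^k_{t+1}(x)=\sup_{a\in S_k}\mathbb E_{P_0}\,F^k_t\big(x\,((1-q)a_0+qa_1W)\big).$$

**Theorem 5.1.** *Under Poisson sampling, the tilted profile relative to $Q_{\mathbf 0}$ satisfies*
$$\delta_p(\epsilon)\le\max\{e^\epsilon F^p_T(e^{-\epsilon}),\ F^\theta_T(e^\epsilon)\}.$$

Fixing $a=(1,1)$ recovers the ordinary composition of privacy profiles. Together, Theorems 4.2 and 5.1 give a privacy bound for shared batches without any smallness condition on the parameters.

### 5.2 Transferring the Bounds for Independent Runs

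Our main result needs only coarse information about one unamplified step.

**Definition 5.2.** Let $w>1$ and $\chi\ge(1-1/w)^2$. The pair $(P_1,P_0)$ is *$(w,\delta_0,\chi)$-regular* if there are mixture decompositions $P_b=(1-\delta_0)P_b^\circ+\delta_0E_b$ such that $dP_1^\circ/dP_0^\circ$ lies in $[1/w,w]$ and has variance at most $\chi$ under $P_0^\circ$.

Every $(\epsilon_0,\delta_0)$-close pair with $\epsilon_0>0$ is regular with $w=e^{\epsilon_0}$ and $\chi=(w-1)^2/w$. This follows from its representation as post-processed randomized response (Kairouz et al., 2015).

**Theorem 5.3.** *Consider Poisson or balls-and-bins sampling, and $K\sim\mathcal D_{\eta,\gamma}$ with $\eta\ge0$. Let $s=\eta+2$, $\delta'\in(0,1)$ and $\beta=\gamma\delta'^2/(4s^2)$. Suppose that $(P_1,P_0)$ is $(w,\delta_0,\chi)$-regular with $T\delta_0\le\beta$, and that*
$$\kappa:=2s\delta'+24s(s+1)\,q\,\chi\,w^{s}\log(1/\beta)\le1 .$$
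*If $(\epsilon,\delta)$ is a guarantee for independent runs, then tuning with shared batches is*
$$(\epsilon+\kappa,\ e^\kappa\delta+e^\epsilon\delta')\text{-DP}.$$

The number of steps enters only through $T\delta_0\le\beta$, so the loss does not accumulate during training. For pure DP steps, $\kappa$ does not depend on $T$ at all.

The factor $qw^s=qe^{(\eta+2)\epsilon_0}$ has a simple meaning. Selection from one $\epsilon_0$-DP step costs $(\eta+2)\epsilon_0$, and the record takes part in that step with probability $q$.

## 6 Application to Hyperparameter Tuning of DP-SGD

**Corollary 6.1.** *For DP-SGD with noise multiplier $\sigma$, the conclusion of Theorem 5.3 holds whenever*
$$\kappa=2s\delta'+48s(s+1)\,q\,\exp\Big(\frac{s\sqrt{2\log(T/\beta)}}{\sigma}+\frac{s+2}{2\sigma^2}\Big)\log\frac1\beta\le1.$$
*In particular, fix $\sigma$ and $\eta\ge0$, and let $q\to0$. Suppose that $m$, $T$, $1/\delta$ and $e^\epsilon$ are polynomially bounded in $1/q$. If $(\epsilon,\delta)$ is a guarantee for independent runs, then tuning with shared batches is $(\epsilon+q^{1-o(1)},(1+o(1))\delta)$-DP.*

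The bound also permits superpolynomially many runs, and we now find the exact limit. To compare with other selection rules, we need one definition.

A *score-based rule* may request runs adaptively, sees only their scores, and returns one of the runs or nothing. It is *$(m,\alpha)$-useful* if, on i.i.d. binary scores with mean at least $1/m$, it returns a run of score one with probability at least $\alpha$.

**Theorem 6.2.** *Fix $\sigma>0$, $\eta\ge0$, $d>1$ and $u>0$. Consider Poisson-sampled DP-SGD with $q\to0$, $T=O(1/q)$, $\delta=q^d$ and*
$$\log m=(u+o(1))\,\sigma^2\log^2(1/q).$$
*In parts 1–3, let $K\sim\mathcal D_{\eta,\gamma}$ have mean $m$.*

1. *If $u<1/2$, tuning with independent batches is $(o(1),\delta)$-DP.*
2. *If $u<1/(2(\eta+2)^2)$, tuning with shared batches is $(o(1),\delta)$-DP.*
3. *If $u>1/(2(\eta+2)^2)$, then for some loss and score, tuning with shared batches is $(\epsilon,\delta)$-DP only if*
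$$\epsilon\ge\big((\eta+2)\sqrt{2u}-1-o(1)\big)\log(1/q).$$
4. *If $u>1/8$, then for some loss and score, every $(m,q^{o(1)})$-useful score-based rule that is $(\epsilon,\delta)$-DP with shared batches has*
$$\epsilon\ge\big(2\sqrt{2u}-1-o(1)\big)\log(1/q).$$

The negative binomial rule is itself $(m,q^{o(1)})$-useful in this regime. By (2.1) and (2.2), its success probability is at least $\int_0^{1/m}\omega\ge2^{-r}\min(1,m\gamma)=q^{o(1)}$. The logarithmic distribution therefore attains the best possible threshold, $u=1/8$.

## 7 Conclusions

Candidates can share their minibatches, provided that the number of runs is chosen suitably. In the regime of Theorem 6.2, the distributions of Section 3 tolerate at most logarithmically many runs in $1/q$, whereas the truncated negative binomial tolerates quasi-polynomially many. Concentrating $K$ is attractive for independent runs but unsafe when batches are shared.

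The results have limits:

- The constants in Theorem 5.3 are not optimized, and for DP-SGD with little noise the condition $\kappa\le1$ needs a very small $q$.
- Theorem 5.1 has no such condition, but we have not evaluated it numerically.
- The lower bounds use adversarial scores.
- We do not cover shared noise, shuffling into batches of fixed size, or reuse of the batches for a second release.

## A Proofs for Section 3

All our lower bounds use the same instance. The scores adapt the two- and three-outcome examples of Liu and Talwar (2019) and Papernot and Steinke (2022) to one shared step.

Let $X'$ be empty. Let $X$ contain one record, with a one-dimensional linear loss whose gradient equals the clipping norm, one. The first noisy gradient is $Y\sim\mathcal N(B_1,\sigma^2)$, where $B_1\sim\mathrm{Bernoulli}(q)$ on $X$ and $B_1=0$ on $X'$. Set the later learning rates to zero, so that the final model determines $Y$.

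For $t\ge0$, put
$$E_+=\{Y>1+\sigma t\},\qquad E_-=\{Y<1-\sigma t\},\qquad R=e^{t/\sigma-1/(2\sigma^2)}.$$
Since $dP_1/dP_0=e^{(Y-1/2)/\sigma^2}$,
$$P_1(E_\pm)=\bar\Phi(t),\qquad P_0(E_+)\le\bar\Phi(t)/R,\qquad P_0(E_-)\ge R\,\bar\Phi(t). \tag{A.1}$$

### A.1 Proof of Theorem 3.1

All three distributions of $K$ satisfy $(1-x)^m\le\varphi(1-x)\le e^{-mx}$, where the first inequality is Jensen's.

Let $\ell=\log(1/q)$ and $x=(d-1)\ell/(4m)$. For large $C$ we have $x\le1/2$. Choose $t$ with $\bar\Phi(t)=x$. Increasing $C$ further ensures $R\ge2+12/(d-1)$.

Use the score $\mathbf 1_{E_-}$, and let $E$ be the event that no run of score one is returned. By (A.1), the output laws $A$ on $X$ and $A'$ on $X'$ satisfy
$$A(E)\ge qe^{-2mx}=q^{(d+1)/2},\qquad A'(E)\le e^{-mxR}.$$
For small $q$, the lower bound on $A(E)$ is at least $2q^d$. Hence $(\epsilon,q^d)$-DP requires
$$\epsilon\ge mx(R-2)-\ell-\log2\ge2\ell-\log2>\ell.\qquad\square$$

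### A.2 Verification of Example 3.2

For shared batches, use the same score with $t=1.55$. Then $P_1(E_-)<0.0606$ and $P_0(E_-)>0.291$. Thus $A(E)>2.3\cdot10^{-6}$ and $A'(E)<e^{-29.1}$, which forces $\epsilon>15$.

For independent batches, let $L=dQ/dQ_{\mathbf 0}$. Using $\mathbb E_{P_0}W^j=e^{j(j-1)/2}$ and the binomial expansion gives
$$\mathbb E_{Q_{\mathbf 0}}L^2\le e^{0.00172},\qquad \mathbb E_{Q_{\mathbf 0}}L^{12}\le e^{0.12}.$$
Also $L\ge(1-q)^T>e^{-1.7}$. Therefore
$$\delta_Q(0)\le\tfrac12\sqrt{e^{0.00172}-1}<0.021,\qquad \delta_Q(1.7)\le e^{0.12-11\cdot1.7}<10^{-8}.$$
Theorem 2.1 with $\epsilon_1=0$ and $\hat\epsilon=1.7$ gives $\epsilon<3.8$. $\square$

## B Proof of Theorem 4.2 (General Bound)

Include the tie-breaking variable in the output $y$, so that ties have probability zero. Summing over the index of the winner gives the representation used by Papernot and Steinke (2022) and Koskela, Redberg and Wang (2024), here conditionally on $B$:
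$$A(dy)=\mathbb E\big[\omega(Q_B(>y))\,Q_B(dy)\big],\qquad A'(dy)=\omega(Q'(>y))\,Q'(dy). \tag{B.1}$$

**Step 1: norms of the weights.** We claim that for every event $U$, the function $c(B)=\omega(Q_B(U))$ satisfies
$$\|c\|_p\le e^\Lambda\omega(Q'(U)),\qquad \|c\|_\theta\ge e^{-\Lambda}\omega(Q'(U)). \tag{B.2}$$

Let $f=\gamma+(1-\gamma)\mathbf 1_U$, $G_B=\int f\,dQ_B$ and $G'=\int f\,dQ'$. Both integrals lie in $[\gamma,1]$, and
$$c/\omega(Q'(U))=(G'/G_B)^r.$$

Put $\bar G=(\mathbb E\,G_B^{-s})^{-1/s}\ge\gamma$ and $c_*=(\bar G/G_B)^{s+1}$. Then $\|c_*\|_\theta=1$ and $\int f\,dQ^{c_*}=\bar G$. Since $0\le f\le1$, Definition 4.1 gives $G'\le e^{\epsilon_1}\bar G+\delta_p(\epsilon_1)$. Consequently,
$$\|(G'/G_B)^r\|_p=(G'/\bar G)^r\le e^\Lambda.$$

The constant tilt gives $\mathbb E\,G_B\le e^{\epsilon_1}G'+\delta_p(\epsilon_1)$. By Jensen's inequality,
$$\|(G'/G_B)^r\|_\theta\ge(G'/\mathbb E\,G_B)^r\ge e^{-\Lambda}.$$
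This proves (B.2).

**Step 2: binning the scores.** Choose upper sets $\emptyset=U_0\subset\cdots\subset U_J$ in the score order, with $U_J$ the whole space. Write $\omega_j=\omega(Q'(U_j))$. Since there are no ties, we can arrange that
$$\omega_j=me^{-j\rho}\quad(j<J),\qquad \omega_J\ge e^{-\rho}\omega_{J-1}.$$

Let $c_j=\omega(Q_B(U_j))$. The function $\omega$ is decreasing, so (B.1) shows that on $U_{j+1}\setminus U_j$,
$$Q^{c_{j+1}}\le A\le Q^{c_j},\qquad e^{-\rho}\omega_jQ'\le A'\le\omega_jQ'.$$

Put $\hat\epsilon=\epsilon-\Lambda-\rho$ and $N_j=\min(m,e^\Lambda\omega_j)$. We have $\|c_j\|_p\le N_j$ and $\omega_j\le N_j$. For $E\subset U_{j+1}\setminus U_j$, Definition 4.1 and (B.2) yield
$$A(E)\le\|c_j\|_p\big(e^{\hat\epsilon}Q'(E)+\delta_p(\hat\epsilon)\big)\le e^\epsilon A'(E)+N_j\delta_p(\hat\epsilon),$$
$$A'(E)\le\omega_j\Big(e^{\hat\epsilon}\frac{Q^{c_{j+1}}(E)}{\|c_{j+1}\|_\theta}+\delta_p(\hat\epsilon)\Big)\le e^\epsilon A(E)+N_j\delta_p(\hat\epsilon).$$

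Sum over the bins, and use
$$\sum_jN_j\le m+m\int_0^\infty\min(1,e^{\Lambda-\rho x})\,dx=m\Big(1+\frac{1+\Lambda}\rho\Big).\qquad\square$$

## C Proofs for Section 5

### C.1 Proof of Theorem 5.1

Write $W_t=W(y_t)$ and
$$L^c=\frac{dQ^c}{dQ_{\mathbf 0}}=\mathbb E_B\Big[c(B)\prod_tW_t^{B_t}\Big].$$
The next lemma is a pathwise form of the tensorization argument for hypercontractivity and its reverse (Bonami, 1970; Borell, 1982).

**Lemma C.1.** *Under Poisson sampling, if $\|c\|_p=1$, there are $a^t\in S_p$, depending only on $y_1,\ldots,y_{t-1}$, such that*
$$L^c\le\prod_{t=1}^T\big((1-q)a^t_0+qa^t_1W_t\big).$$
*If $\|c\|_\theta=1$, the reverse inequality holds for some such $a^t\in S_\theta$.*

*Proof.* Let $a^1_b=\|c(b,\cdot)\|_p$, so that $a^1\in S_p$. Put
$$c'=(1-q)c(0,\cdot)+qW_1c(1,\cdot).$$
Then $L^c(y_1,\ldots,y_T)=L^{c'}(y_2,\ldots,y_T)$. By Minkowski's inequality, $\|c'\|_p\le(1-q)a^1_0+qa^1_1W_1$. Apply induction to $c'/\|c'\|_p$. For $\theta<1$, Minkowski's inequality for nonnegative functions is reversed, and the same induction applies. $\square$

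The two divergences in Definition 4.1 are
$$e^\epsilon\,\mathbb E_{Q_{\mathbf 0}}(e^{-\epsilon}L^c-1)_+\quad\text{and}\quad \mathbb E_{Q_{\mathbf 0}}(1-e^\epsilon L^c)_+.$$
Insert the products from Lemma C.1 and integrate out $y_T,\ldots,y_1$ in turn. Each integration is bounded by one step of the recursion. This proves Theorem 5.1. $\square$

### C.2 Two Auxiliary Lemmas

From now on, $s=\eta+2\ge2$ and $p=s/(s-1)$. Thus $s=rp$, as Definition 4.1 requires, and $p$ and $s$ are conjugate exponents. For $g>0$, define
$$\Psi(g)=(g-1)^2\max(g^{s-2},g^{-s}).$$
This function increases on $[1,\infty)$, and
$$\Psi(1/g)=\Psi(g),\qquad \Psi(1+\tau(g-1))\le\tau^2\Psi(g)\quad(0\le\tau\le1). \tag{C.1}$$

**Lemma C.2.** *For $c\ge0$ and $g>0$, both*
$$(c-1)g-\frac{c^p-1}{p}\qquad\text{and}\qquad\frac{c^\theta-1}{\theta}-(c-1)g$$
*are at most $\frac{s+1}2\Psi(g)$.*

*Proof.* Their maxima over $c$ are
$$\frac{g^s-1-s(g-1)}s\qquad\text{and}\qquad\frac{g^{-s}-1+s(g-1)}s.$$
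Taylor's theorem bounds the first for all $g$, and the second for $g\ge1$. For $g=1-x<1$, the remaining claim is
$$1-(1-x)^s(1+sx)\le s(s+1)x^2/2.$$
Both sides vanish at zero, and the derivative of the left side is $s(s+1)x(1-x)^{s-1}\le s(s+1)x$. $\square$

The next lemma is the reason the loss does not accumulate. A tilt can create fluctuations only by also creating a drift that offsets them.

**Lemma C.3.** *Let $Z$ have mean $D$, with $Z\ge D-M$ and $\operatorname{Var}Z\le hM^2$, where $h\ge1$. Suppose that, for some $v>0$,*
$$D-\tau M\ge-\tau^2v\qquad\text{for all }\tau\in[0,1].$$
*Then $Z\ge-v$, and $\mathbb E\,e^{-\lambda Z}\le1$ for $\lambda=1/(3hv)$.*

*Proof.* Taking $\tau=1$ gives $M\le D+v$, and hence $Z\ge-v$. Taking $\tau=0$ gives $D\ge0$.

Suppose that $D\le v$. Optimizing over $\tau$ gives $M\le2\sqrt{Dv}$, so $\lambda M\le1$. Since $e^x\le1+x+\frac34x^2$ for $x\le1$,
$$\mathbb E\,e^{-\lambda Z}\le\exp(-\lambda D+3\lambda^2hDv)=1.$$

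Suppose that $D>v$. Put $Z'=-v+\frac{2v}{D+v}(Z+v)$, so that $Z'\le Z$. This variable satisfies the hypotheses with mean $v$ and with $M=2v$. The first case applies to it. $\square$

### C.3 The Tilted Profile Relative to $Q$

**Lemma C.4.** *Let $(P_1,P_0)$ be $(w,\delta_0,\chi)$-regular, and suppose that*
$$\lambda:=\frac1{6(s+1)q\chi w^s}\ge4.$$
*For either sampler, the tilted profile relative to $Q$ satisfies*
$$\delta_p(k)\le e^{-\lambda k/2}+T\delta_0\qquad(0\le k\le1/4).$$

*Proof.* Each $Q_B$ equals $(1-\delta_0)^TQ_B^\circ$ plus a measure of mass at most $T\delta_0$, where $Q^\circ_B$ is built from $(P_1^\circ,P_0^\circ)$. In each divergence, discard the remainder in the second argument. The remainder in the first argument has mass at most $T\delta_0$, because $\mathbb E\,c\le1$ when $\|c\|_p=1$.

It therefore suffices to treat $\delta_0=0$, with $W\in[1/w,w]$ and $\operatorname{Var}_{P_0}W\le\chi$. We call $\|c\|_p=1$ the *upper case* and $\|c\|_\theta=1$ the *lower case*.

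**Poisson sampling.** Let $b\sim\mathrm{Bernoulli}(q)$, and define
$$g_b=\frac{W^b}{1-q+qW},\qquad \zeta=\mathbb E_b[a_bg_b],\qquad \bar a=\mathbb E_b\,a_b.$$
By Lemma C.1, $dQ^c/dQ$ is at most a product $\prod_t\zeta_t$ of such factors in the upper case. It is at least such a product in the lower case. The vectors $a^t$ are predictable, and under $Q$ the coordinates are independent with law $(1-q)P_0+qP_1$.

Fix $a\in S_p$ in the upper case and $a\in S_\theta$ in the lower case. Under the coordinate law, $\zeta$ has mean $\bar a$, and
$$\zeta-\bar a=q(a_1-a_0)(g_1-1),\qquad \operatorname{Var}g_1=\mathbb E_{P_0}\frac{(1-q)^2(W-1)^2}{1-q+qW}\le(1-q)\chi.$$

Set $Z=1-\zeta$ in the upper case and $Z=\zeta-1$ in the lower case. Let $D=\mathbb EZ$, and let $M$ be the maximum of $D-Z$ as $W$ ranges over the whole interval $[1/w,w]$.

At the two endpoints of this interval, $g_1-1$ has opposite signs and absolute value at least $(1-q)(1-1/w)$. Hence $M\ge q|a_1-a_0|(1-q)(1-1/w)$. Since $q\le1/2$,
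$$\operatorname{Var}Z\le hM^2,\qquad h=\frac{2\chi}{(1-1/w)^2}\ge1.$$

Next, $g_1\in[1/w,w]$, and (C.1) gives $\Psi(g_0)=\Psi(1+q(W-1))\le q^2\Psi(w)$. Thus $\mathbb E_b\Psi(g_b)\le2q\Psi(w)$.

Apply Lemma C.2 to $a_b$ and $1+\tau(g_b-1)$, and average over $b$. The power terms vanish by the normalization of $a$, and $\mathbb E_b\,g_b=1$. In both cases we obtain, for every $W\in[1/w,w]$,
$$D+\tau(Z-D)\ge-\tau^2v,\qquad v=(s+1)q\Psi(w).$$
As $1/(3hv)=\lambda$, Lemma C.3 gives $\mathbb E\,e^{-\lambda Z}\le1$ and $Z\ge-v\ge-1/12$.

In the upper case, $\zeta^\lambda\le e^{-\lambda Z}$. Successive conditioning gives $\mathbb E_Q\prod_t\zeta_t^\lambda\le1$, and therefore
$$H_{e^k}(Q^c\|Q)\le\mathbb E_Q\Big(\prod_t\zeta_t-e^k\Big)_+\le e^{-(\lambda-1)k}\le e^{-\lambda k/2}.$$

In the lower case, we use
$$(1+z)^{-\lambda/2}\le\tfrac12(1+e^{-\lambda z})\qquad(z\ge-1/4,\ \lambda\ge4).$$
To verify this, note that the two sides agree at zero. The derivative of the right side minus the left has the sign of $\lambda z-(\lambda/2+1)\log(1+z)$. On the stated range, this expression increases and vanishes at zero.

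It follows that $\mathbb E_Q\prod_t\zeta_t^{-\lambda/2}\le1$, and so
$$H_{e^k}(Q\|Q^c)\le Q\Big(\prod_t\zeta_t<e^{-k}\Big)\le e^{-\lambda k/2}.$$

**Balls-and-bins sampling.** Work under $Q_{\mathbf 0}$, where the $W_t$ are i.i.d. with mean one. Write $c_t$ for the value of the tilt on bin $t$. The densities of $Q^c$ and $Q$ are
$$L^c=q\sum_tc_tW_t,\qquad L=q\sum_tW_t.$$
In the upper and lower cases respectively, put
$$Z_t=\frac{c_t^p-1}p-(c_t-1)W_t,\qquad Z_t=(c_t-1)W_t-\frac{c_t^\theta-1}\theta.$$
By the normalization of $c$, the variable $V=-q\sum_tZ_t$ equals $L^c-L$ in the upper case and $L-L^c$ in the lower case.

Define $D$ and $M$ for $Z_t$ as before. Then $M\ge|c_t-1|(1-1/w)$. Lemma C.2, applied to $c_t$ and $1+\tau(W_t-1)$, verifies the hypotheses of Lemma C.3 with
$$h=\frac{\chi}{(1-1/w)^2},\qquad v=\frac{s+1}2\Psi(w).$$
Here $1/(3hv)=4q\lambda$. By independence, $\mathbb E\,e^{4\lambda V}\le1$.

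We also have $\mathbb E\,e^{-4\lambda kL}\le e^{-2\lambda k}$ for $0\le k\le1/4$. If $\chi\le1/4$, then $w\le2$, so $L\ge1/2$ and the bound is immediate. Otherwise, $x=4q\lambda k\le1/(18\chi)$ satisfies $x(1+\chi)\le1$, and
$$\mathbb E\,e^{-xW_t}\le1-x+x^2(1+\chi)/2\le e^{-x/2}.$$

Now $z_+\le e^{2\lambda z}/(2e\lambda)$ and the Cauchy–Schwarz inequality give
$$\mathbb E(V-kL)_+\le\frac{e^{-\lambda k}}{2e\lambda}.$$
In the upper case, $(L^c-e^kL)_+\le(V-kL)_+$. In the lower case, $(L-e^kL^c)_+\le e^k(V-kL/2)_+$. Both expectations are at most $e^{-\lambda k/2}$. $\square$

### C.4 Proof of Theorem 5.3

With $\lambda$ as in Lemma C.4, put
$$k=\frac{\kappa}{2s}=\delta'+\frac2\lambda\log\frac1\beta.$$
Then $k\le1/4$. Since $\beta\le1/16$, this also implies $\lambda\ge4$. Lemma C.4 gives $\delta_p(k)\le2\beta$.

Condition on the other records' patterns, as in Section 2. Let $A$ be the output law on $X$, and let $\tilde A$ be the law of the best of $K$ i.i.d. runs generated from $Q$.

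Apply Theorem 4.2 with $Q'=Q$ and $\epsilon_1=\rho=k$. Since $2\beta/\gamma\le k$, we have $\Lambda\le2rk$, and hence $\kappa-\Lambda-\rho\ge k$. By (2.2), $m\le s/\gamma$, so
$$m\Big(1+\frac{1+\Lambda}k\Big)2\beta\le\frac{4sm\beta}{k}\le\delta'.$$
Thus $A$ and $\tilde A$ are $(\kappa,\delta')$-close.

The output law $A'$ on $X'$ is that of the best of $K$ i.i.d. runs generated from $Q_{\mathbf 0}$. By assumption, $\tilde A$ and $A'$ are $(\epsilon,\delta)$-close. For every event $E$, it follows that
$$A(E)\le e^{\epsilon+\kappa}A'(E)+e^\kappa\delta+\delta',\qquad A'(E)\le e^{\epsilon+\kappa}A(E)+\delta+e^\epsilon\delta'.$$
Averaging over the other records' patterns completes the proof. $\square$

## D Proofs for Section 6

### D.1 Proof of Corollary 6.1

Let $x=\sqrt{2\log(T/\beta)}$. Obtain $P_b^\circ$ by conditioning $\mathcal N(b,\sigma^2)$ on $[-\sigma x,1+\sigma x]$. By symmetry, both Gaussians lose the same mass
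$$\delta_0\le2\bar\Phi(x)\le\beta/T.$$
The likelihood ratio on the interval is therefore unchanged. Its second moment under $P_0^\circ$ is at most $e^{1/\sigma^2}/(1-\delta_0)$. The pair is thus regular with
$$w=e^{x/\sigma+1/(2\sigma^2)},\qquad\chi=2e^{1/\sigma^2},$$
which gives the stated $\kappa$.

For the second claim, take $\delta'=q\delta e^{-\epsilon}$. By (2.2), $\log(T/\beta)=O(\log(1/q))$. Hence $w=q^{-o(1)}$ and $\kappa=q^{1-o(1)}$. $\square$

### D.2 Proof of Theorem 6.2

By (2.2), $\log(1/\gamma)=(1+o(1))\log m$ and $m\gamma=q^{o(1)}$. Take $\delta'=q^d/8$, and define $\beta$, $w$ and $\chi$ as above. Then
$$\log(1/\beta)=O(\log^2(1/q)),\qquad w=q^{-\sqrt{2u}+o(1)}.$$

**Part 1.** Fix $0<\xi<\min(1/2,\,1-\sqrt{2u})$, and put $\nu=q^{-\xi}$. Then $\nu qw\to0$. For the truncated pair, Taylor's theorem gives
$$\mathbb E_{P_0^\circ}(1+q(W-1))^{\pm\nu}\le1+O(\nu^2q^2).$$
Since $T\nu^2q^2\to0$, the likelihood ratio of the truncated run has moments of orders $\pm\nu$ at most two. Markov's inequality yields
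$$\delta_Q(\epsilon)\le2e^{-(\nu-1)\epsilon}+T\delta_0\qquad(\epsilon\ge0).$$

At $\epsilon=q^{\xi/2}$, this is at most $2\beta$ for small $q$. Apply Theorem 2.1 with $\epsilon_1=\hat\epsilon=q^{\xi/2}$. Since $2\beta/\gamma\to0$ and $2m\beta\le\delta'$, the pair $(o(1),\delta')$ is a guarantee for independent runs.

**Part 2.** Corollary 6.1 gives $\kappa\le q^{1-s\sqrt{2u}+o(1)}\to0$. Transferring the guarantee from Part 1 gives $(o(1),(2+o(1))\delta')$-DP, which suffices.

**Part 3.** Use the instance of Appendix A with $\bar\Phi(t)=\gamma$, so that $R=q^{-\sqrt{2u}+o(1)}$. Give score two to $E_-$, score one to $E_+$, and score zero otherwise. By (2.1), (A.1) and (B.1),
$$A(E_+)\ge q\int_\gamma^{2\gamma}\omega(x)\,dx\ge3^{-r}qm\gamma,$$
$$A'(E_+)\le P_0(E_+)\,\omega(P_0(E_-))\le m\gamma R^{-s}.$$
For small $q$, $\delta$ is at most half of the first bound. Therefore $e^\epsilon\ge3^{-r}qR^s/2$, which is the claim.

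**Part 4.** Use the same instance with $\bar\Phi(t)=1/m$ and score $\mathbf 1_{E_+\cup E_-}$. Again $R=q^{-\sqrt{2u}+o(1)}$.

The rule sees only scores. Given $B_1=b$ and given that it returns a run of score one, the returned $Y$ therefore has law $P_b(\,\cdot\mid E_+\cup E_-)$. For an $(m,\alpha)$-useful rule, (A.1) gives
$$A(E_+)\ge q\alpha/2,\qquad A'(E_+)\le R^{-2}.$$
If $\alpha=q^{o(1)}$, then $\delta\le q\alpha/4$ for small $q$. Hence $e^\epsilon\ge q\alpha R^2/4$, which is the claim. $\square$
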